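\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pp}{\mathfrak p}
\newcommand{\PP}{\mathfrak P}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\hmu}{\hat\mu}
\newcommand{\eo}{\varepsilon_{\rm opt}}
\newcommand{\prob}{{\rm Prob}}

\title{Minimax optimal residual operator learning:\\ Sharp oracle inequalities for reduced basis neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variationally correct residual losses allow neural operators to be trained without solution labels and with control of the error in PDE-compliant norms. For a reduced basis neural operator of pseudo-dimension $P$ trained on $N$ random parameters, Qiu, Dahmen and Chen bound the estimation error by a multiple of $\sqrt{P\log(eN/P)/N}$. We determine the optimal order of this error. Under the same hypotheses, a surrogate assembled from at most seventeen networks of the given class exceeds the best residual risk $R^*$ in the class by at most a multiple of
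$N^{-1}\{P\log(e+NR^*/P)+\log(1/\delta)\}$,
with probability $1-\delta$. The factor in front of $R^*$ is one, and the constants do not depend on the mesh or the reduced dimension. A lower bound for a diffusion problem matches this rate at every level of $R^*$. We also show that, if a factor $1+\epsilon$ in front of $R^*$ is accepted, the rate $P/N$ is reached by weighted residual minimizations that together involve only $O(P\log(eN/P))$ of the sampled parameters.
\end{abstract}

\section{Introduction}

Inverse problems, design and uncertainty quantification call for many evaluations of the parameter-to-solution map of a partial differential equation (PDE), and this map is therefore often replaced by a learned surrogate. Training on residuals avoids most of the cost of computing solution data. Such training is reliable when the loss is \emph{variationally correct} \cite{BDO}, that is, equivalent to the squared error in a norm in which the PDE is well posed. Qiu, Dahmen and Chen \cite{QDC} constructed first-order system least-squares (FOSLS) losses of this kind for diffusion and elasticity and combined them with a \emph{reduced basis neural operator} (RBNO). The framework is extended to nonlinear equations in \cite{QDC2}.

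Their main result, \cite[Theorem 3]{QDC}, concerns a network $\hat f$ that minimizes the empirical residual loss on $N$ independent parameters up to a tolerance $\eo$. Let $R$ be the expected loss and $R^*$ its infimum over a hypothesis class of pseudo-dimension $P$. Written in terms of $R$, the estimate is
\begin{equation}\label{old}
R(\hat f)\le R^*+C\Big(L\sqrt{\frac{P\log(eN/P)}{N}}+M\sqrt{\frac{\log(1/\delta)}{N}}\Big)+\eo
\end{equation}
with probability $1-\delta$, where $M$ bounds the loss and $L$ is its Lipschitz constant. The term $R^*$ collects the finite element, reduced basis and network approximation errors. To guarantee a mean squared error $\varepsilon$ through \eqref{old}, one needs of the order of $P\varepsilon^{-2}\log(1/\varepsilon)$ samples.

Better rates are known in related settings. Relative deviation inequalities \cite{Haussler92} give a remainder of order $(P/N)\log(eN/P)$ at the price of a factor larger than one in front of $R^*$. With factor one, no rule that returns a member of the class can beat $N^{-1/2}$ in general \cite{Audibert}, so several hypotheses have to be combined. For bounded scalar regression, Rakhlin, Sridharan and Tsybakov \cite{RST} reach the excess risk $(P/N)\log(eN/P)$ in this way, and show that it is optimal when $R^*$ is unrestricted. When $R^*=0$, the logarithm can be removed in binary classification \cite{Hanneke}, and a majority of three classifiers suffices \cite{AHLZ,RZ}; see \cite{ACSZ,HLZ} for realizable regression. The optimal dependence on $R^*$ in binary classification, $\sqrt{R^*P/N}+P/N$, was found recently by Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. For PDEs, fast rates are available under smoothness or holomorphy assumptions on the target \cite{Lu,RWZ,BFN}, which are not made in \eqref{old}.

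A PDE surrogate lies between the two extremes: $R^*$ is small, but discretization keeps it positive. In this work we find the optimal rate for quadratic residual losses over the whole range of $R^*$. To our knowledge, it is new even for scalar least-squares regression.

\medskip\noindent\textbf{Contributions.} We prove three results.
\begin{enumerate}
\item \textit{A sharp oracle inequality.} Theorem \ref{thm:main} replaces \eqref{old}, for an aggregate $\hat s$ of at most seventeen networks, by
\[
R(\hat s)\le R^*+\frac{CM}{N}\Big\{P\log\Big(\chi\Big(e+\frac{N(R^*+\eo)}{MP}\Big)\Big)+\log\frac1\delta\Big\},
\]
where $\chi$ is the ratio of the FOSLS stability constants. If $R^*+\eo\lesssim\varepsilon$, then $O(P/\varepsilon)$ samples give mean squared error $O(\varepsilon)$.
\item \textit{A matching lower bound.} For fixed $M$ and $\chi$, Theorem \ref{thm:lower} shows that no procedure based on $N$ sampled residual losses has a better rate, at any level of $R^*$.
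\item \textit{Training sets of logarithmic size.} Theorem \ref{thm:small} attains the rate $P/N$, with a factor $1+\epsilon$ in front of $R^*$, by weighted residual minimizations on $O(P\log(eN/P))$ parameters in total. The other samples serve only for evaluating the loss.
\end{enumerate}

Several tools are borrowed. Minimizing separately over the cells of an empirical partition comes from \cite{RST}, as does the use of sparse classes in the lower bound. Lemma \ref{lem:overlap} adapts the moment recursion of Rawal and Zhivotovskiy \cite{RZ}, which builds on \cite{AHLZ}. We use the metric median as in \cite{HS}, and our last step is $Q$-aggregation \cite{LR} restricted to midpoints, which also appear in \cite{Mendelson}. The main new step is a pointwise localization of the class around a pilot surrogate. It lowers the entropy that matters from $P\log(N/P)$ to $P\log(e+NR^*/P)$ and keeps the factor one in front of $R^*$.

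Section \ref{sec:setting} fixes the setting, and Section \ref{sec:tools} supplies the probabilistic estimates. Section \ref{sec:main} contains the construction and the upper and lower bounds. Section \ref{sec:small} treats small training sets, and Section \ref{sec:end} lists limitations. Two proofs are placed in the appendix.

\section{Problem setting and orientation}\label{sec:setting}

Let $(\PP,\mu)$ be a probability space of parameters, and let $\HH$ and $\mathbb L_2$ be real Hilbert spaces. For $\pp\in\PP$, the state $s(\pp)\in\HH$ solves the linear equation $\cB_\pp s(\pp)=S(\pp)$ in $\mathbb L_2$. The fiber loss is
\[
\cL(t;\pp):=\|\cB_\pp t-S(\pp)\|^2=\|\cB_\pp(t-s(\pp))\|^2,\qquad t\in\HH .
\]
Let $\HH_r\subset\HH$ be a fixed reduced space of finite dimension $r$, and let $\cH$ be a class of maps $\PP\to\HH_r$, such as the RBNO class of \cite{QDC}. For any map $f:\PP\to\HH$ put
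\[
\ell_f(\pp):=\cL(f(\pp);\pp),\qquad R(f):=\EE_{\pp\sim\mu}[\ell_f(\pp)],\qquad R^*:=\inf_{f\in\cH}R(f).
\]

\begin{assumption}\label{ass}
The following hold for all $\pp\in\PP$.
\begin{enumerate}
\item[(i)] There are $0<\gamma_-\le\gamma_+$ with $\gamma_-\|t\|^2\le\|\cB_\pp t\|^2\le\gamma_+\|t\|^2$ for $t\in\HH$.
\item[(ii)] $\|S(\pp)\|\le S_{\max}$, and $\|f(\pp)\|\le B$ for $f\in\cH$.
\item[(iii)] The sets $\{(\pp,v,y)\in\PP\times\HH_r\times\R:\langle v,f(\pp)\rangle>y\}$, $f\in\cH$, form a class of VC-dimension at most $P$, where $P\ge1$ is an integer.
\end{enumerate}
\end{assumption}

We set $\chi:=\gamma_+/\gamma_-$ and $M:=(\sqrt{\gamma_+}B+S_{\max})^2$. Then $\cL(t;\pp)\le M$ whenever $\|t\|\le B$, and
\begin{equation}\label{correct}
\gamma_-\,\EE_{\pp\sim\mu}\|s(\pp)-f(\pp)\|^2\le R(f).
\end{equation}

\begin{remark}
These are the hypotheses behind \eqref{old}. Condition (i) is verified for diffusion and elasticity in \cite[Appendix B]{QDC}. Condition (iii) spells out the pseudo-dimension of a vector-valued class, which \cite{QDC} leaves implicit. For $r=1$ it is the usual notion. For fully connected piecewise linear networks with $W$ weights and depth $D$, the count of sign patterns in \cite{BHLM} gives $P\lesssim WD\log W$, because pairing the output with $v$ changes neither the polynomial pieces in weight space nor their degree.
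\end{remark}

\paragraph{Conventions.} The symbols $C$ and $\lesssim$ refer to absolute constants. As usual, all maps, selections and suprema are assumed measurable. Dividing $\cB_\pp$ and $S(\pp)$ by $\sqrt M$ leaves $\chi$ unchanged, so \emph{we take $M=1$ in Section \ref{sec:tools}, in the constructions and in the proofs of the upper bounds}. We write $Qh$ for the integral of $h$ against a measure $Q$. A \emph{block} consists of $K$ independent samples from $\mu$, and $\hmu$ is its empirical measure. A selection made on a block may use independent randomness, but it depends on other blocks only through the objects named in its definition. We fix, for the analysis only, an $f^*\in\cH$ with $R(f^*)\le R^*+1/K$.

For fixed $w:\PP\to[0,1]$, $u>0$ and $0<\kappa\le1$, each of the Chernoff bounds
\begin{equation}\label{chernoff}
\hmu w\le(1+\kappa)\mu w+\frac{u}{\kappa K},\qquad \mu w\le2\hmu w+\frac{2u}{K}
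\end{equation}
holds with probability at least $1-e^{-u}$. They follow from $e^{\kappa x}\le1+\kappa(1+\kappa)x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

\section{Dimension-free estimates for residual losses}\label{sec:tools}

\subsection{Partitions of the hypothesis class}

Let $\Pi y:=y/\max\{1,\|y\|\}$ denote the projection onto the unit ball of a Hilbert space. A \emph{feature map with envelope} $w:\PP\to[0,1]$ is a family
\[
\Psi_f(\pp)=w(\pp)\,\Pi\big(\cT_\pp f(\pp)\big),\qquad f\in\cH,
\]
where each $\cT_\pp$ is an affine map from $\HH_r$ into a Hilbert space. The \emph{residual feature map} with envelope $w$ corresponds to $\cT_\pp t=(\cB_\pp t-S(\pp))/\sqrt{w(\pp)}$, with $\cT_\pp=0$ where $w(\pp)=0$. In this case $w\|\Pi\cT f\|^2=\min\{\ell_f,w\}$, and hence
\begin{equation}\label{trunc}
|\min\{\ell_f,w\}-\min\{\ell_{f'},w\}|\le2\|\Psi_f-\Psi_{f'}\| .
\end{equation}

\begin{lemma}\label{lem:entropy}
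Let $\Psi$ be a feature map with envelope $w$, let $Q$ be a finite positive measure with finite support, and let $0<\eta\le1$. Then $\cH$ splits into at most $(600/\eta)^P$ cells such that $Q\|\Psi_f-\Psi_{f'}\|\le\eta\,Qw$ whenever $f,f'$ belong to the same cell.
\end{lemma}

We call this an \emph{$\eta$-partition for $(\Psi,Q)$}.

\begin{proof}
We may assume $Qw>0$. For a vector $y$ write $U(y)=(y,1)/\|(y,1)\|=(a,b)$. Then $\Pi y=a/m$ with $m=\max\{\|a\|,b\}\ge2^{-1/2}$, so
\[
\|\Pi y-\Pi y'\|\le\frac{\|a-a'\|}{m}+\frac{\|a'\|\,|m-m'|}{mm'}\le2\sqrt2\,\|U(y)-U(y')\| .
\]
Draw $\pp$ from $wQ/Qw$, and then a standard Gaussian vector $(G,G_0)$ in the finite-dimensional space ${\rm span}(\cT_\pp\HH_r)\times\R$. The events $E_f:=\{\langle G,\cT_\pp f(\pp)\rangle+G_0>0\}$ are preimages of the sets in Assumption \ref{ass}(iii) under one map, so their VC-dimension is at most $P$. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$, as in \cite{GW}. The angle dominates the distance and $2\sqrt2\pi<9$, whence
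\[
Q\|\Psi_f-\Psi_{f'}\|\le9\,\prob(E_f\triangle E_{f'})\,Qw .
\]
By Haussler's theorem \cite{Haussler95}, a family of VC-dimension at most $P$ whose members are $\zeta$-separated in the distance $\prob(E\triangle E')$, $0<\zeta\le1$, has at most $e(P+1)(2e/\zeta)^P$ members. Take a maximal such family for $\zeta=\eta/18$ and assign each $f$ to a nearest member. Since $e(P+1)\le(2e)^P$ and $72e^2<600$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:dev}
Fix a feature map $\Psi$ with envelope $w$, and let $0<\eta\le1$, $u>0$. Each of the following holds with probability at least $1-2e^{-u}$.
\begin{enumerate}
\item[(a)] For a fixed family $h_f:\PP\to[0,1]$ with $|h_f-h_{f'}|\le2\|\Psi_f-\Psi_{f'}\|$,
\[
\mu h_f\le3\hmu h_f+18\eta\,\mu w+\frac{2P\log(600/\eta)+8u}{K}\qquad\text{for all }f\in\cH.
\]
\item[(b)] Every $f$ that shares a cell with $f^*$ in an $\eta$-partition for $(\Psi,\hmu)$ satisfies
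\[
\mu\|\Psi_f-\Psi_{f^*}\|\lesssim\eta\,\mu w+\frac{P\log(e/\eta)+u}{K}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z:=K\sup_f(\mu h_f-3\hmu h_f)-6\eta K(\mu w+\hmu w)$. Let $(\pp_i)$ be the block, $(\pp_i')$ an independent copy, $Q$ the counting measure of these $2K$ samples, and $\epsilon_i$ independent fair signs. Jensen's inequality and random swaps of $\pp_i$ with $\pp_i'$ give $\EE e^{Z/2}\le\EE e^{Z'/2}$, where
\[
Z':=\sup_f\sum_{i=1}^K\big\{2\epsilon_i(h_f(\pp_i')-h_f(\pp_i))-(h_f(\pp_i')+h_f(\pp_i))\big\}-6\eta\,Qw .
\]
Condition on the samples and choose one representative in each cell of an $\eta$-partition for $(\Psi,Q)$. Replacing $f$ by its representative changes the sum by at most $6\eta\,Qw$. For $x,x'\in[0,1]$,
\[
\EE\exp\{\epsilon_i(x'-x)-(x'+x)/2\}\le\exp\{(x'-x)^2/2-(x'+x)/2\}\le1 .
\]
Summing over the representatives yields $\EE e^{Z/2}\le(600/\eta)^P$. Thus $Z\le2P\log(600/\eta)+2u$ with probability at least $1-e^{-u}$. Intersecting with the event $\hmu w\le2\mu w+u/K$ from \eqref{chernoff} proves (a). For (b), use the same two events with $h_f=\frac12\|\Psi_f-\Psi_{f^*}\|$, noting that $\hmu h_f\le\eta\,\hmu w/2$ in the cell of $f^*$.
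\end{proof}

\subsection{Overlap of independent errors}

A single empirical minimizer may incur a logarithmic factor. The next lemma shows that independent minimizers rarely have large losses at the same parameters. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $(0,1)$.

\begin{lemma}\label{lem:overlap}
Let $F_1,\dots,F_4:\PP\times(0,1)\to[0,1]$ be independent random functions, nonincreasing in their second argument $\tau$, and let $a,b>0$. Suppose that for each $j$, each fixed $w:\PP\to[0,1]$, and all $x\in(0,1]$ and $u>0$,
\begin{equation}\label{hyp}
\prob\Big\{\int_{\{\tau<w(\pp)\}}F_j\,d\nu>x\,\mu w+\frac{a+bu}{x}\Big\}\le3e^{-u}.
\end{equation}
Then $\EE\big(\int F_1F_2F_3F_4\,d\nu\big)^k\le\big(12(a+4bk)\big)^k$ for every integer $k\ge1$.
\end{lemma}

The proof is in Appendix \ref{app:overlap}.

\begin{corollary}\label{cor:four}
Let $f_1,\dots,f_4\in\cH$ be selected on four independent blocks, and suppose that each satisfies $\hmu\ell_{f_j}\le\hmu\ell_{f^*}+\eo$ on its own block. For $u\ge1$, with probability at least $1-e^{-u}$,
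\[
\mu\big(\min_j\ell_{f_j}\big)\lesssim R(f^*)+\eo+\frac{P+u}{K}.
\]
\end{corollary}

\begin{proof}
Take $F_j=\mathbf 1\{\tau<\ell_{f_j}(\pp)\}$. The integral in \eqref{hyp} is $\mu\min\{\ell_{f_j},w\}$. Apply Lemma \ref{lem:dev}(a) with \eqref{trunc} and $\eta=x/18$, and apply \eqref{chernoff} to $\ell_{f^*}$. With probability at least $1-3e^{-u}$, the integral is at most
\[
6R(f^*)+3\eo+x\,\mu w+\frac{2P\log(10800/x)+11u}{K}.
\]
Hence \eqref{hyp} holds with $a\lesssim R(f^*)+\eo+P/K$ and $b=11/K$. Since $\int F_1\cdots F_4\,d\nu=\mu(\min_j\ell_{f_j})$, Markov's inequality with $k=\lceil u\rceil$ completes the proof.
\end{proof}

\subsection{Averaging two members of a finite list}

For maps $t,t':\PP\to\HH_r$ put $d_{t,t'}(\pp):=\|\cB_\pp(t(\pp)-t'(\pp))\|^2$. The parallelogram law reads
\begin{equation}\label{para}
\ell_{(t+t')/2}=\tfrac12(\ell_t+\ell_{t'})-\tfrac14d_{t,t'} .
\end{equation}

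\begin{lemma}\label{lem:pair}
Let $\cD$ be a fixed finite set of maps $\PP\to\HH_r$ bounded by $B$, and let $(t,t')$ minimize $\hmu(\ell_t+\ell_{t'}-\frac14d_{t,t'})$ over $\cD\times\cD$. With probability at least $1-e^{-u}$,
\[
R\Big(\frac{t+t'}2\Big)\le\min_{\cD}R+\frac{19(2\log\#\cD+u)}{K}.
\]
\end{lemma}

\begin{proof}
Let $t^*$ minimize $R$ on $\cD$. For any pair put $D:=d_{t,t^*}+d_{t',t^*}\le8$ and $h:=\ell_{(t+t')/2}-\ell_{t^*}+D/8$. Compare the minimizing pair with $(t,t^*)$ and with $(t^*,t')$, add the two inequalities and use \eqref{para}. This gives $\hmu h\le0$ for that pair.

For every pair, $|\ell_{(t+t')/2}-\ell_{t^*}|\le\sqrt{2D}$, so $h^2\le4D$, and also $|h|\le2$. Let $v:=2\log\#\cD+u$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$ all pairs satisfy
\[
\mu h\le\hmu h+\sqrt{8v\,\mu D/K}+3v/K\le\hmu h+\mu D/8+19v/K .
\]
For the minimizing pair this is the assertion.
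\end{proof}

\section{Aggregated reduced basis neural operators}\label{sec:main}

\subsection{Construction of the surrogate}\label{sec:construction}

A hypothesis can improve much on a good pilot surrogate $g$ only at parameters where $\ell_g$ is large. We would like to confine all corrections of $g$ to those parameters, but the loss is not available when the surrogate is evaluated. We therefore use the distance from $g(\pp)$ to the nearest of four further networks as the permitted size of a correction.

Let $N\ge14$ and form fourteen disjoint blocks of size $K=\lfloor N/14\rfloor$, with empirical measures $\hmu_1,\dots,\hmu_{14}$. Fix a tolerance $\eo\ge0$, where $\eo=0$ is allowed if the minima below exist.

\begin{enumerate}
\item \emph{Pilot.} For $i=1,\dots,7$, let $g_i$ minimize $\hmu_i\ell_f$ over $\cH$ up to $\eo$. At each $\pp$, let $g(\pp)$ be the point $g_i(\pp)$ that is the center of the smallest closed ball containing four of $g_1(\pp),\dots,g_7(\pp)$. Ties are broken by the index.
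\item \emph{Resolution.} Set $A:=\chi\big(e+K(\hmu_8\ell_g+\eo)/P\big)$.
\item \emph{Leaders.} Let $\Psi$ be the residual feature map with envelope $\ell_g$. For $j=1,\dots,4$, take an $A^{-1}$-partition for $(\Psi,\hmu_{8+j})$. In each cell choose a \emph{leader} that minimizes $\hmu_{8+j}\ell_f$ over the cell up to $\eo$. Let $\cN_j$ be the set of these leaders.
\item \emph{Localization.} For each $(f_1,\dots,f_4)\in\cN_1\times\dots\times\cN_4$ define, pointwise on $\PP$,
\begin{gather*}
\varrho:=\min\big\{2B,\ A\min_j\|f_j-g\|\big\},\qquad w:=(\ell_g+\gamma_+\varrho^2)/5,\\
f^\varrho:=g+\varrho\,\Pi\Big(\frac{f-g}{\varrho}\Big),\qquad \Psi'_f:=w\,\Pi\Big(\frac{f-g}{\varrho}\Big),\qquad f\in\cH .
\end{gather*}
The quotient is read as zero where $\varrho=0$. Since $\gamma_+B^2\le M=1$, we have $w\le1$. Take an $A^{-3}$-partition for $(\Psi',\hmu_{13})$, choose one $f$ from each cell, and record $f^\varrho$. Let $\cD$ consist of $g$ and all maps recorded for all quadruples.
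\item \emph{Averaging.} Choose $(t,t')\in\cD\times\cD$ as in Lemma \ref{lem:pair}, using $\hmu_{14}$, and return $\hat s:=(t+t')/2$.
\end{enumerate}

The point $f^\varrho(\pp)$ lies on the segment from $g(\pp)$ to $f(\pp)$, so all members of $\cD$ are bounded by $B$. The construction uses neither $R^*$ nor $\delta$. Apart from the constants in Assumption \ref{ass}, it sees the PDE only through the quadratic functions $\cL(\cdot;\pp)$ on $\HH_r$ at the sampled parameters. Evaluating $\hat s$ takes at most $7+2\cdot5=17$ network evaluations and a fixed number of vector operations in $\R^r$, and no evaluation of the residual. Its values lie in $\HH_r$, so conformity and essential boundary conditions are preserved.

\subsection{Error estimate}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and $N\ge14$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{main}
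\gamma_-\EE_{\pp\sim\mu}\|s(\pp)-\hat s(\pp)\|^2\le R(\hat s)\le R^*+\frac{CM}{N}\Big\{P\log\Big(\chi\Big(e+\frac{N(R^*+\eo)}{MP}\Big)\Big)+\log\frac1\delta\Big\},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

To compare with earlier bounds, fix $M$ and $\chi$ and let $N\ge P$, $\eo\le M$. Since $R^*\le M$, the remainder in \eqref{main} is always at most a multiple of the square of the statistical terms in \eqref{old}. It has no logarithm in $N$ when $R^*+\eo\lesssim MP/N$, which is the case whenever approximation and estimation errors are balanced. Bounded scalar regression is the special case $\pp=(x,y)$, $\HH=\R$, $\cB_\pp=1$, $S(\pp)=y$, with hypotheses depending on $x$ alone. Then $\hat s$ also depends on $x$ alone, and \eqref{main} replaces the factor $\log(eN/P)$ of \cite{RST} by $\log(e+NR^*/P)$.

\begin{proof}
The first inequality is \eqref{correct}. Put
\[
u:=\log(50/\delta),\qquad \Delta:=\frac{P+u}{K},\qquad \Delta_A:=\frac{P\log A+u}{K}\ge\Delta .
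\]
The estimates below fail with total probability at most $49e^{-u}<\delta$.

\emph{Step 1: the pilot.} Suppose four of the points $g_i(\pp)$ are within distance $\zeta$ of $s(\pp)$. Then the ball selected by the pilot has radius at most $2\zeta$ and contains one of these four, so $\|g(\pp)-s(\pp)\|\le3\zeta$. Consequently
\[
\ell_g\le9\chi\,{\rm median}(\ell_{g_1},\dots,\ell_{g_7})\le9\chi\sum_{\#I=4}\min_{i\in I}\ell_{g_i}.
\]
Corollary \ref{cor:four}, applied to the $35$ subsets $I$, gives $R(g)\lesssim\chi(R^*+\eo+\Delta)$. Next apply both bounds in \eqref{chernoff} to $\ell_g$ on block 8. The first yields $A\lesssim\chi^2(1+K(R^*+\eo)/P+u/P)$. Since $\log(1+u/P)\le u/P$, it follows that
\begin{equation}\label{Aupper}
\Delta_A\lesssim\frac1K\Big\{P\log\Big(\chi\Big(e+\frac{K(R^*+\eo)}P\Big)\Big)+u\Big\}.
\end{equation}
The second, together with $A\ge\chi$, yields
\begin{equation}\label{Alower}
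\chi\big(R(g)+\eo+\Delta\big)\le5A\Delta .
\end{equation}
From now on we condition on blocks 1 to 8, which fixes $g$, $A$ and $\Psi$. We claim that
\begin{equation}\label{claim}
\min_{\cD}R\le R(f^*)+C\Delta_A .
\end{equation}
As $g\in\cD$, we may assume $R(f^*)\le R(g)$.

\emph{Step 2: the leaders associated with $f^*$.} Let $f_j\in\cN_j$ be the leader of the cell containing $f^*$, and let $\varrho$, $w$, $\Psi'$ belong to this quadruple. Lemma \ref{lem:dev}(b) and \eqref{Alower} give
\begin{equation}\label{close}
\mu\|\Psi_{f_j}-\Psi_{f^*}\|\lesssim R(g)/A+\Delta_A\lesssim\Delta_A,\qquad j=1,\dots,4 .
\end{equation}
The $f_j$ are conditionally independent, and $\hmu_{8+j}\ell_{f_j}\le\hmu_{8+j}\ell_{f^*}+\eo$. Corollary \ref{cor:four} therefore gives $\mu(\min_j\ell_{f_j})\lesssim R(g)+\eo+\Delta$. Stability implies $\gamma_+\|f_j-g\|^2\le2\chi(\ell_{f_j}+\ell_g)$, so by \eqref{Alower}
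\begin{equation}\label{envelope}
\mu w\lesssim A^2\chi\big(R(g)+\eo+\Delta\big)\lesssim A^3\Delta .
\end{equation}

\emph{Step 3: the cost of localizing $f^*$.} Write $\tilde f:=(f^*)^\varrho$. We show that, pointwise,
\begin{equation}\label{harm}
\ell_{\tilde f}-\ell_{f^*}\le2\sum_{j=1}^4\|\Psi_{f_j}-\Psi_{f^*}\|+\frac{4\sqrt\chi}{A}\,\ell_g .
\end{equation}
By convexity of the loss, $\ell_{\tilde f}\le\max\{\ell_g,\ell_{f^*}\}$. The left side of \eqref{harm} can thus be positive only at parameters where $\ell_{f^*}<\ell_g$ and $\varrho<\|f^*-g\|$. At such a parameter $\varrho<2B$, so some $j$ satisfies
\[
A\|f_j-g\|=\varrho<\|f^*-g\|\le2\sqrt{\ell_g/\gamma_-}.
\]
Hence $\ell_{f_j}\ge\ell_g-2\sqrt{\gamma_+\ell_g}\,\|f_j-g\|\ge(1-4\sqrt\chi/A)\ell_g$, and
\[
\ell_{\tilde f}-\ell_{f^*}\le\ell_g-\ell_{f^*}\le\min\{\ell_{f_j},\ell_g\}-\min\{\ell_{f^*},\ell_g\}+\frac{4\sqrt\chi}{A}\,\ell_g .
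\]
Now \eqref{trunc} proves \eqref{harm}. Integrating and using \eqref{close} and \eqref{Alower}, we obtain $R(\tilde f)\le R(f^*)+C\Delta_A$.

\emph{Step 4: discretizing the localized class.} Every $f^\varrho$ has residual norm at most $\sqrt{\ell_g}+\sqrt{\gamma_+}\varrho$. Therefore
\[
|\ell_{f^\varrho}-\ell_{\tilde f}|\le2\big(\sqrt{\ell_g}+\sqrt{\gamma_+}\varrho\big)\sqrt{\gamma_+}\varrho\,\Big\|\Pi\Big(\frac{f-g}\varrho\Big)-\Pi\Big(\frac{f^*-g}\varrho\Big)\Big\|\le15\|\Psi'_f-\Psi'_{f^*}\| .
\]
Condition also on blocks 9 to 12, which fixes $\Psi'$, and let $f$ be the element chosen from the cell of $f^*$ on block 13. Lemma \ref{lem:dev}(b) with $\eta=A^{-3}$ and \eqref{envelope} give $R(f^\varrho)\le R(\tilde f)+C\Delta_A$. Since $f^\varrho\in\cD$, this proves \eqref{claim}.

\emph{Step 5: conclusion.} By Lemma \ref{lem:entropy}, $\#\cD\le1+(600A)^{4P}(600A^3)^P$, so $\log\#\cD\lesssim P\log A$. The list $\cD$ is independent of block 14. Lemma \ref{lem:pair} and \eqref{claim} give $R(\hat s)\le R^*+C\Delta_A$, and \eqref{main} follows from \eqref{Aupper} and $K\ge N/28$. In units of $e^{-u}$, the failure probabilities are $37$ in Step 1, $9$ in Step 2, $2$ in Step 4 and $1$ in Step 5.
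\end{proof}

The quantity $R^*$ is the same as in \eqref{old}, so the deterministic part of the analysis in \cite{QDC} carries over. Let $s_h(\pp)$ be the finite element solution, and let $s_r(\pp)$ minimize $\cL(\cdot;\pp)$ over $\HH_r$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\begin{align*}
\mu\|s-\hat s\|^2\lesssim{}&\chi\Big\{\mu\|s-s_h\|^2+\mu\,{\rm dist}(s_h,\HH_r)^2+\inf_{f\in\cH}\mu\|s_r-f\|^2\Big\}\\
&+\frac1{\gamma_-}\Big\{M\,\frac{P\log(e\chi)+\log(1/\delta)}{N}+\eo\Big\}.
\end{align*}
\end{corollary}

\begin{proof}
Galerkin orthogonality gives $\ell_f=\ell_{s_r}+d_{f,s_r}\le\gamma_+\{{\rm dist}(s,\HH_r)^2+\|s_r-f\|^2\}$. Moreover, ${\rm dist}(s,\HH_r)\le\|s-s_h\|+{\rm dist}(s_h,\HH_r)$. Insert these bounds in \eqref{main} and use $\log(e+x)\le1+x$.
\end{proof}

The first line consists of the finite element error, the reduced basis projection error, which \cite{QDC} estimates by an eigenvalue tail, and the network approximation error.

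\subsection{Optimality of the rate}

Consider $-(aU')'=0$ on $(0,1)$ with $U(0)=0$ and $U(1)=1$, where the diffusivity $a=a(\pp)\in\{1,2,3\}$ is constant in space. After lifting the boundary data by the function $x$, the state space is $\HH=H^1\times H_0^1$, the solution is $s(\pp)=[a(\pp),0]$, and the FOSLS loss is
\begin{equation}\label{model}
\cL([\sigma,v];\pp)=\|\sigma-a(\pp)(v'+1)\|_{L_2}^2+\|\sigma'\|_{L_2}^2\ge\Big(\int_0^1\sigma\,dx-a(\pp)\Big)^2 .
\end{equation}
Equality holds on the reduced space spanned by $[1,0]$. We identify hypotheses with real functions on $\PP$. For hypotheses with values in $[1,3]$, the quantities $\chi$ and $M$ are absolute constants.

A \emph{procedure} is any rule, possibly randomized, that knows $\PP$, $\mu$ and $\cH$, receives $N$ independent parameters together with their complete fiber losses, and returns a map $\hat s:\PP\to\HH$. It has no other access to the function $a$. Both empirical minimization and the construction above are procedures.

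\begin{theorem}\label{thm:lower}
Let $N\ge P\ge1$ and $\rho\in[0,1]$. There are a finite probability space $(\PP,\mu)$ and a class $\cH$ of functions into $[1,3]$ satisfying Assumption \ref{ass}(iii) such that, for every procedure, some diffusivity $a$ has $R^*\le\rho$ and
\[
\EE R(\hat s)-R^*\gtrsim\frac PN\log\Big(e+\frac{N\rho}{P}\Big).
\]
Likewise, for $e^{-N}\le2\delta<1$ there are $(\PP,\mu)$ and $\cH$ such that, for every procedure, some $a$ has $R^*=0$ and $R(\hat s)\ge\log(1/(2\delta))/(2N)$ with probability at least $\delta$.
\end{theorem}

The surrogate of Theorem \ref{thm:main} does not depend on $\delta$, so \eqref{main} can be integrated to a bound in expectation. For $\eo\le M/N$, the two theorems therefore agree up to constants.

\begin{proof}
It suffices to prove the bounds on average over a random $a$. In each construction, any unused mass is put on one extra point, at which $a$ and all hypotheses equal $2$.

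Suppose first that $N\rho/P<2$. Take $P$ points of mass $1/(2N)$, let $\cH$ contain all assignments of values in $\{1,3\}$ to them, and draw $a$ uniformly from $\cH$. Then $R^*=0$. Each point is missed by the sample with probability at least $1/2$, and in that case $a$ has conditional variance one there. By \eqref{model}, $\EE R(\hat s)\ge P/(4N)$. For the last assertion use a single such point, of mass $\zeta=\log(1/(2\delta))/(2N)\le1/2$. It is missed with probability at least $e^{-2N\zeta}=2\delta$, and then the loss there is at least one with conditional probability at least $1/2$.

Now let $N\rho/P\ge2$, and let $k\ge1$ be the largest integer with $k2^k\le N\rho/P$. Then $k\gtrsim\log(e+N\rho/P)$. Form $P$ groups of $q:=2^{k+2}$ cells. Each cell has mass $k/(4N)$ and consists of $4N$ points of equal mass, so the total mass is at most $\rho$. For $\omega\in\{1,\dots,q\}^P$, let $f_\omega$ equal $3$ on cell $\omega_i$ of group $i$, for each $i$, and $2$ elsewhere. No two points of one group admit all four patterns of values. Hence $\cH=\{f_\omega\}$ has pseudo-dimension at most $P$.

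Draw $\omega$ uniformly. Set $a=3$ on the selected cells, and give $a$ independent uniform values in $\{1,3\}$ at the points of all other cells. Then
\begin{equation}\label{comparator}
R^*\le R(f_\omega)=\frac{Pk(q-1)}{4N}\le\rho .
\end{equation}
Let $\pi_{ij}$ be the posterior probability that $\omega_i=j$. At an unobserved point of cell $j$ in group $i$, the sign $a-2$ has posterior mean $\pi_{ij}$ and variance $1-\pi_{ij}^2$. The observed points in the cells have total mass at most $k/(16N)$. Thus \eqref{model} gives
\begin{equation}\label{bayes}
\EE R(\hat s)\ge\frac{k}{4N}\sum_{i=1}^P\Big(q-\EE\sum_{j=1}^q\pi_{ij}^2\Big)-\frac{k}{16N}.
\end{equation}
Fix $i$, condition on the sampled parameters, and let $n_j$ count the distinct observed points in cell $j$ of this group. Given $\omega_i=j$, the law of the observed values in the group has density at most $2^{n_j}$ with respect to independent uniform values. Denote the two expectations by $\EE_j$ and $\EE_0$, and set $\pi_{ij}=0$ on data that cannot occur. Then
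\[
\EE\sum_j\pi_{ij}^2=\frac1q\sum_j\EE_j\pi_{ij}\le\frac{\#\{j:n_j>k\}}{q}+\frac{2^k}{q}\,\EE_0\sum_j\pi_{ij}\le\frac{\#\{j:n_j>k\}}{q}+\frac14 .
\]
The mean of $n_j$ is at most $k/4$. After averaging over the sampled parameters, the right side is therefore at most $1/2$. Subtracting \eqref{comparator} from \eqref{bayes} leaves at least $Pk/(16N)$.
\end{proof}

\section{Residual-driven training sets}\label{sec:small}

The partitions in Section \ref{sec:construction} have a size that is exponential in $P$. We now give a second method, which only calls a routine for weighted residual minimization. It also reduces the number of parameters that enter the optimization, each of which requires assembling and storing an $r\times r$ matrix in \cite{QDC}.

Let $\epsilon,\delta\in(0,1)$, let $C_1$ be a sufficiently large absolute constant, and set
\[
\kappa:=\frac{\epsilon}{C_1},\quad m:=\Big\lceil\frac5\kappa\Big\rceil,\quad n:=\Big\lceil\frac{C_1P}{\kappa^6}\Big\rceil,\quad u:=\log\frac{4m}\delta,\quad T:=\Big\lceil\frac{u+\log(N/P)}{\kappa^4}\Big\rceil .
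\]
Form $m$ blocks of size $K=\lfloor N/m\rfloor$. On each block, start from the weight $\Lambda_1\equiv2$ and repeat the following for $t=1,\dots,T$.
\begin{enumerate}
\item Put $a_t:=\hmu\Lambda_t$, and draw $\mathfrak q_1,\dots,\mathfrak q_n$ independently from $\Lambda_t\hmu/a_t$.
\item Let $f_t$ minimize $\frac{a_t}{n}\sum_{i=1}^n\ell_f(\mathfrak q_i)/\Lambda_t(\mathfrak q_i)$ over $\cH$ up to $\eo$.
\item Update $\Lambda_{t+1}:=(1-\kappa)\Lambda_t+\min\{\ell_{f_t},\Lambda_t\}$ on the block.
\end{enumerate}
This produces $J=mT$ networks. The surrogate $\bar s$ is their trimmed mean: in each coordinate of an orthonormal basis of $\HH_r$, discard the $k_0:=\lceil7\kappa J\rceil$ largest and the $k_0$ smallest outputs and average the rest.

\begin{theorem}\label{thm:small}
Let Assumption \ref{ass} hold and $N\ge\max\{P,m\}$. With probability at least $1-\delta$,
\[
\gamma_-\EE_{\pp\sim\mu}\|s(\pp)-\bar s(\pp)\|^2\le(1+\epsilon)(R^*+\eo)+C_\epsilon M\,\frac{P+\log(1/\delta)}{N}.
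\]
All minimizations together involve $N_{\rm tr}=mTn\le C_\epsilon P\log\big(eN/(P\delta)\big)$ parameters. Here $C_\epsilon\le C\epsilon^{-12}$.
\end{theorem}

The proof is in Appendix \ref{app:small}. For fixed $\epsilon$ and $\delta$, the last term of the error bound decays exponentially in $N_{\rm tr}/P$. The method is a form of boosting by resampling \cite{Freund}. Boosting of real-valued functions with median aggregation is used in \cite{HKS}, and \cite{Hogsgaard} reaches the optimal rate in realizable classification through small empirical minimizations. Residual-based weights and sampling for PDEs appear in \cite{RBA,DAS}. What is specific to the update above is the truncation at $\Lambda_t$, which yields the factor $1+\epsilon$ without knowledge of $R^*$.

\section{Conclusions, limitations, and open problems}\label{sec:end}

For fixed stability and boundedness constants, the minimax estimation error of residual operator learning over classes of pseudo-dimension $P$ has order $(P/N)\log(e+NR^*/P)$, with an additive confidence term $\log(1/\delta)/N$. Up to a factor $1+\epsilon$ in the approximation error, the rate $P/N$ requires only logarithmically many trainings on $O(P)$ parameters each.

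These are statements about samples, and we report no experiments. The construction behind Theorem \ref{thm:main} is not computationally efficient. Theorem \ref{thm:small} presupposes a routine for a nonconvex minimization, evaluates every trained network on its whole block, and has constants that we have not optimized. Like \eqref{old}, both results are informative only for $N>P$. The lower bound does not apply to methods that exploit known structure of the parameter dependence, such as holomorphy, or that solve the reduced system online. We do not know whether the term $P\log\chi$ in \eqref{main} is necessary, or whether the leading factor one can be reached with few empirical minimizations.

\begin{thebibliography}{99}\small
\bibitem{QDC} Y. Qiu, W. Dahmen, P. Chen, Variationally correct operator learning: Reduced basis neural operator with a posteriori error estimation, arXiv:2512.21319 (2025).
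\bibitem{BDO} M. Bachmayr, W. Dahmen, M. Oster, Variationally correct neural residual regression for parametric PDEs: On the viability of controlled accuracy, arXiv:2405.20065 (2024).
\bibitem{QDC2} Y. Qiu, W. Dahmen, P. Chen, Variationally correct physics-informed operator learning for nonlinear partial differential equations, arXiv:2611.21469 (2026).
\bibitem{Haussler92} D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, Inform. and Comput. 100 (1992).
\bibitem{Audibert} J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, NeurIPS (2007).
\bibitem{RST} A. Rakhlin, K. Sridharan, A. B. Tsybakov, Empirical entropy, minimax regret and minimax risk, Bernoulli 23 (2017).
\bibitem{Hanneke} S. Hanneke, The optimal sample complexity of PAC learning, J. Mach. Learn. Res. 17 (2016).
\bibitem{AHLZ} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen, N. Zhivotovskiy, Majority-of-three: The simplest optimal learner?, COLT (2024).
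\bibitem{RZ} D. Rawal, N. Zhivotovskiy, Majority-of-three is optimal, arXiv:2606.13614 (2026).
\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, FOCS (2023).
\bibitem{HLZ} M. M. H{\o}gsgaard, K. G. Larsen, L.-Y. Zou, The interplay between interpolation and aggregation in regression: Optimal sample complexity, arXiv:2605.29819 (2026).
\bibitem{MQZ} M. E. Mathiasen, J. Qian, N. Zhivotovskiy, An optimal agnostic PAC algorithm, arXiv:2608.06363 (2026).
\bibitem{Lu} Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet, Machine learning for elliptic PDEs: Fast rate generalization bound, neural scaling law and minimax optimality, arXiv:2110.06897 (2021).
\bibitem{RWZ} N. Reinhardt, S. Wang, J. Zech, Statistical learning theory for neural operators, arXiv:2412.17582 (2024).
\bibitem{BFN} S. Brugiapaglia, N. R. Franco, N. H. Nelsen, A short tour of operator learning theory: Convergence rates, statistical limits, and open questions, arXiv:2603.00819 (2026).
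\bibitem{HS} D. Hsu, S. Sabato, Loss minimization and parameter estimation with heavy tails, J. Mach. Learn. Res. 17 (2016).
\bibitem{LR} G. Lecu\'e, P. Rigollet, Optimal learning with $Q$-aggregation, Ann. Statist. 42 (2014).
\bibitem{Mendelson} S. Mendelson, On aggregation for heavy-tailed classes, arXiv:1502.07097 (2015).
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (2019).
\bibitem{GW} M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995).
\bibitem{Haussler95} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995).
\bibitem{Freund} Y. Freund, Boosting a weak learning algorithm by majority, Inform. and Comput. 121 (1995).
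\bibitem{HKS} S. Hanneke, A. Kontorovich, M. Sadigurschi, Sample compression for real-valued learners, ALT (2019).
\bibitem{Hogsgaard} M. M. H{\o}gsgaard, Efficient optimal PAC learning, ALT (2025).
\bibitem{RBA} S. J. Anagnostopoulos, J. D. Toscano, N. Stergiopulos, G. E. Karniadakis, Residual-based attention in physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 421 (2024).
\bibitem{DAS} X. Wang, K. Tang, J. Zhai, X. Wan, C. Yang, Deep adaptive sampling for surrogate modeling without labeled data, arXiv:2402.11283 (2024).
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{BBM} P. L. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005).
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

Let $F$ be one of the four functions. Let $W\in[0,1]$ be a random variable on the same probability space with $\omega:=\EE W>0$. If $\prob\{X>u\}\le3e^{-u}$ for all $u>0$, then with $v=\log(1/\omega)$,
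\begin{equation}\label{tilt}
\EE[WX]\le\omega v+\EE(X-v)_+\le\omega\big(3+\log(1/\omega)\big).
\end{equation}
The deterministic function $\bar F:=\EE[WF]/\omega$ takes values in $[0,1]$ and is nonincreasing in $\tau$. For $y\in(0,1)$, the set $\{\bar F>y\}$ therefore agrees, up to a null set, with $\{\tau<w(\pp)\}$ for some $w$, and its measure is $\mu w$. Combining \eqref{hyp} for $x=y/2$ with \eqref{tilt} gives
\[
y\,\mu w\le\int_{\{\tau<w(\pp)\}}\bar F\,d\nu\le\frac y2\,\mu w+\frac2y\Big(a+b\Big(3+\log\frac1\omega\Big)\Big).
\]
Hence $\nu\{\bar F>y\}\le4y^{-2}(a+b(3+\log(1/\omega)))$. Since $\log(1/\omega)\le k\omega^{-1/k}$,
\begin{equation}\label{cube}
\int\bar F^3\,d\nu=\int_0^13y^2\,\nu\{\bar F>y\}\,dy\le D\,\omega^{-1/k},\qquad D:=12(a+4bk).
\end{equation}

For $z_i\in\PP\times(0,1)$ put $\omega_j(z_1,\dots,z_j):=\EE\prod_{i\le j}F(z_i)$ and $\omega_0:=1$. Take $W=\prod_{i<j}F(z_i)$, so that $\omega_j=\omega_{j-1}\bar F(z_j)$. Then \eqref{cube} implies
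\[
\int\omega_j^{3+j/k}\,d\nu(z_j)\le D\,\omega_{j-1}^{3+(j-1)/k},
\]
and this is trivially true if $\omega_{j-1}=0$. Iteration yields $\int\omega_k^4\,d\nu^{\otimes k}\le D^k$. Write $\omega_k^{(i)}$ for the function associated with $F_i$. By Fubini's theorem, independence and H\"older's inequality,
\[
\EE\Big(\int F_1F_2F_3F_4\,d\nu\Big)^k=\int\prod_{i=1}^4\omega_k^{(i)}\,d\nu^{\otimes k}\le D^k .
\]
This is the assertion. \qed

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

We may assume $\kappa\le1/32$. The constants $C$ below do not depend on $C_1$.

Fix a positive function $\Lambda$ and points $\pp_1,\dots,\pp_l$. Apply Lemma \ref{lem:entropy} with envelope one and $\cT_\pp t=(\cB_\pp t-S(\pp))/\sqrt{\Lambda(\pp)}$. It shows that the functions $\min\{1,\ell_f/\Lambda\}$ have a $2\eta$-net of size $(600/\eta)^P$ in the empirical $L_1$-distance. This is a $\sqrt{2\eta}$-net in the empirical $L_2$-distance. Dudley's entropy integral \cite[Chapter 13]{BLM} then gives, for independent fair signs $\epsilon_i$,
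\begin{equation}\label{rad}
\EE\sup_{f\in\cH}\sum_{i=1}^l\epsilon_i\min\{1,\ell_f(\pp_i)/\Lambda(\pp_i)\}\le C\sqrt{Pl}.
\end{equation}

\paragraph{The iteration on one block.} Condition on the block. Put $\hat\rho:=\hmu\ell_{f^*}+\eo$ and $Y_t:=\hmu\min\{\ell_{f_t},\Lambda_t\}$, so that $0\le Y_t\le a_t$ and $a_{t+1}=(1-\kappa)a_t+Y_t$. The ratio $Y_t/a_t$ is the mean of $\min\{1,\ell_{f_t}/\Lambda_t\}$ under the sampling law of round $t$. By symmetrization and \eqref{rad}, it exceeds the average over $\mathfrak q_1,\dots,\mathfrak q_n$ by at most $C\sqrt{P/n}\le\kappa^3$ in expectation. Multiplied by $a_t$, that average is at most the training objective at $f^*$ plus $\eo$, whose expectation is $\hat\rho$. Thus
\[
\EE[Y_t\mid\text{earlier rounds}]\le\hat\rho+\kappa^3a_t .
\]
Define $a_*:=\hat\rho/\kappa^2+e^{-\kappa^2T}$ and $Z_t:=Y_t/\max\{a_t,a_*\}\in[0,1]$. The conditional mean of $Z_t$ is at most $\hat\rho/a_*+\kappa^3$. The exponential moment bound behind \eqref{chernoff} applies round by round, and $u\le\kappa^4T$. Hence, with probability at least $1-e^{-u}$,
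\begin{equation}\label{Z}
\frac1T\sum_{t=1}^TZ_t\le(1+\kappa)\frac{\hat\rho}{a_*}+3\kappa^3\le2\kappa^2 .
\end{equation}
Let $V_t:=\log\max\{1,a_t/a_*\}$, and call round $t$ \emph{good} if $V_t<\kappa$. In every round $a_{t+1}\le(1+Z_t)\max\{a_t,a_*\}$, and in a round that is not good $a_{t+1}=(1-\kappa+Z_t)a_t$. Therefore
\[
0\le V_{t+1}\le V_t+Z_t-\kappa\mathbf 1\{V_t\ge\kappa\}.
\]
As $V_1\le2\kappa^2T$, summation and \eqref{Z} show that at most $4\kappa T$ rounds are not good. In a good round $Y_t\le e^\kappa a_*Z_t$, so
\begin{equation}\label{good}
\frac1T\sum_{t\text{ good}}Y_t\le e^\kappa\big\{(1+4\kappa)\hat\rho+e^{-\kappa^2T}\big\}.
\end{equation}

Fix a parameter in the block, and suppose that $\ell_{f_t}>\Lambda_t$ holds there in $k\ge1$ rounds. Each such round multiplies the weight by at least $2(1-\kappa)$, and every other round multiplies it by at least $1-\kappa\ge4^{-\kappa}$. In the last such round, $1\ge\ell_{f_t}>\Lambda_t\ge2^{k-2\kappa T}$. Hence $k\le2\kappa T$.

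Let $\psi$ vanish on $[0,1-\kappa]$, equal one on $[1,\infty)$, and be affine in between. Set
\[
F(\pp,\tau):=\Big(\frac1T\sum_{t=1}^T\psi\big(\ell_{f_t}(\pp)/\tau\big)-6\kappa\Big)_+ .
\]
At each parameter in the block, all but $6\kappa T$ rounds are good and have $\ell_{f_t}\le\Lambda_t$. Since $\int_0^1\psi(\ell/\tau)\,d\tau\le\ell/(1-\kappa)$, the quantity $\hmu\int_0^1F\,d\tau$ is at most the left side of \eqref{good} divided by $1-\kappa$. Apply \eqref{chernoff} to $\ell_{f^*}$ and note that $e^{-\kappa^2T}\le P/K$. With probability at least $1-2e^{-u}$ we obtain
\begin{equation}\label{emp}
\hmu\int_0^1F\,d\tau\le\rho_1:=(1+C\kappa)(R^*+\eo)+\frac{C(P+u)}{\kappa K}.
\end{equation}
Let $F^\circ:=F$ if \eqref{emp} holds and $F^\circ:=0$ otherwise.

\paragraph{Passing from the block to $\mu$.} Fix $w:\PP\to[0,1]$. Consider the functions $G(\pp)=\int_0^{w(\pp)}F(\pp,\tau)\,d\tau$ as $(f_1,\dots,f_T)$ ranges over $\cH^T$. For fixed $\tau$, remove the positive part by the contraction principle \cite[Chapter 11]{BLM}, pass from the average over $t$ to a single $f$, and contract once more, using that $\psi(x)=\psi(\min\{1,x\})$ is $\kappa^{-1}$-Lipschitz. With \eqref{rad} and Jensen's inequality this gives, conditionally on the block,
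\[
\EE\sup_G\sum_{i=1}^K\epsilon_iG(\pp_i)\le\frac C\kappa\int_0^1\sqrt{P\,\#\{i:w(\pp_i)>\tau\}}\,d\tau\le\frac C\kappa\sqrt{PK\,\hmu w}.
\]
For a class of $[0,1]$-valued functions with variances at most $\sigma^2$, Talagrand's inequality in the form \cite[Theorem 2.1]{BBM} states that, with probability at least $1-e^{-v}$,
\[
\sup_G(\mu G-\hmu G)\le\frac4K\,\EE\sup_G\sum_{i=1}^K\epsilon_iG(\pp_i)+\sqrt{\frac{2\sigma^2v}{K}}+\frac{4v}{3K}.
\]
Here we can take $\sigma^2=\mu w$. With $b:=C/(\kappa^2K)$ it follows that, for $x\in(0,1]$ and with probability at least $1-e^{-v}$,
\begin{equation}\label{local}
\int_{\{\tau<w(\pp)\}}F^\circ\,d\nu\le\rho_1+x\,\mu w+\frac{b(P+v)}{x}.
\end{equation}
In particular, \eqref{hyp} holds with $a=\rho_1+bP$.

\paragraph{Combining the blocks.} Let $F_j^\circ$ belong to block $j$, and put $\Sigma:=\sum_jF^\circ_j$. Where $\Sigma\ge4$, the sum of the products over ordered quadruples of distinct blocks is at least $\Sigma(\Sigma-1)(\Sigma-2)(\Sigma-3)\ge1$. Lemma \ref{lem:overlap} with $k=\lceil u\rceil$ and the inequalities of Minkowski and Markov give, with probability at least $1-e^{-u}$,
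\[
\nu\{\Sigma\ge4\}\le Cm^4\big(\rho_1+b(P+u)\big).
\]
The set $E_j:=\{\Sigma-F_j^\circ\ge4\}$ is contained in $\{\Sigma\ge4\}$. It is independent of block $j$ and has the form $\{\tau<w(\pp)\}$ up to a null set. Moreover, $(\Sigma-5)_+\le\sum_jF_j^\circ\mathbf 1_{E_j}$. Apply \eqref{local} to each $E_j$, conditionally on the other blocks, with $x=\kappa/m^4$ and $v=u$. This yields
\begin{equation}\label{sum}
\frac1m\int(\Sigma-5)_+\,d\nu\le(1+C\kappa)(R^*+\eo)+\frac{C(P+u)}{\kappa^7K}.
\end{equation}
With probability at least $1-(3m+1)e^{-u}\ge1-\delta$, estimate \eqref{sum} holds and $F_j^\circ=F_j$ for all $j$.

\paragraph{The trimmed mean.} Work on this event and fix $\pp$. Since $5\le\kappa m$, the number of networks with loss at least $\tau$ is at most $T(\Sigma+6\kappa m)\le T(\Sigma-5)+k_0$. Let $I$ index the $J-k_0$ networks with the smallest losses at $\pp$. Integration over $\tau$ gives
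\[
\sum_{i\in I}\ell_{f_i}(\pp)\le T\int_0^1(\Sigma(\pp,\tau)-5)_+\,d\tau .
\]
Among $J$ real numbers, the $k_0$ farthest from a given center can be chosen from the $k_0$ largest and the $k_0$ smallest. The squared distances from the center, summed over the $J-2k_0$ middle numbers, are therefore at most their sum over any $J-k_0$ indices. Apply this in each coordinate, with the coordinate of $s(\pp)$ as center, after extending the basis by the direction of the component of $s(\pp)$ orthogonal to $\HH_r$. Jensen's inequality and $k_0\le8\kappa J$ give
\[
\gamma_-\|\bar s(\pp)-s(\pp)\|^2\le\frac1{J-2k_0}\sum_{i\in I}\ell_{f_i}(\pp)\le\frac1{(1-16\kappa)m}\int_0^1(\Sigma(\pp,\tau)-5)_+\,d\tau .
\]
Integrate against $\mu$ and insert \eqref{sum}, $K\ge N/(2m)$ and $u\lesssim\kappa^{-1}+\log(1/\delta)$. For $C_1$ large enough, this is the asserted error bound. The bound on $N_{\rm tr}$ follows from the definitions of $m$, $T$ and $n$. \qed

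\end{document}
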